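# Minimax Discretization Error for Least-Squares Inference in Misspecified Space-Time Hawkes Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A space-time Hawkes model can be fitted quickly by projecting the events on a grid of stepsize $\Delta$ and minimizing a least-squares loss. Siviero, Staerman, Clémençon and Moreau bounded the distance to the continuous estimator by $O(\|\Delta\|)$, for grids that separate all events in every coordinate. We determine the optimal order of this error, without separation and without assuming that the model is correct. On a window of volume $V$, with truncated kernels and piecewise $C^s$ moment densities, the minimax rate is $\|\Delta\|^{s+1}+\sqrt{\|\Delta\|/V}$. It is attained by a corrected loss that uses only the grid counts and can still be precomputed. For analytic kernels the bias is root-exponentially small. We also construct nearly indistinguishable Hawkes processes showing that the resolution $V^{-1/(2s+2)}$ is necessary even within the Hawkes class.

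## 1 Introduction

Earthquakes, crimes and infections tend to trigger further events nearby, and space-time Hawkes processes are a standard description of such data [16]. Fitting them with general kernels is expensive. Siviero et al. [19], extending the temporal method of Staerman et al. [20], reduce the cost by combining kernels of finite support, a grid, and a least-squares loss whose data-dependent terms are computed once. They allow the model to be wrong, in which case the target is the best $\ell_2$ approximation of the true intensity. Their main result, Proposition 2, states that the discretized estimator is within $O(\|\Delta\|)$ of the continuous estimator $\widehat\theta_c$. Its constant depends on the data. Each stepsize must also be smaller than every gap between the corresponding coordinates of the events, which requires at least $(m-1)^3$ cells for $m$ events.

Other work on binned Hawkes processes includes autoregressive estimation [10], Monte Carlo EM [18] and Whittle estimation [3]. The last is consistent at a fixed bin width for a correctly specified temporal model. Uda and Koyama [22] average the kernels over space-time bins and approximate the first two moments of the counts, with errors of fixed order in the stepsizes. Davis and Kresin [5] analyze least squares for exactly observed temporal events. These results do not say how well counts can reproduce $\widehat\theta_c$ when the fitted model is only an approximation.

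Here we answer this question. First, we correct the discretized loss so that its error is of order
$$\|\Delta\|^{s+1}+\varepsilon_\Delta/\sqrt V .$$
The integer $s$ is the piecewise smoothness of the data-generating process, and $\varepsilon_\Delta$ is of order $\|\Delta\|^{1/2}$ for truncated kernels and $\|\Delta\|$ for Lipschitz ones. For piecewise analytic kernels, which include all those simulated in [19], the first term becomes $\exp(-c\|\Delta\|^{-1/2})$. Second, we show that for finite $s$ no function of the counts achieves a better rate. Third, we show that the first term is unavoidable, up to the level $V^{-1/2}$, even when the data come from an ordinary Hawkes process.

Correcting grouped statistics goes back to Sheppard [17]. Our correction borrows polynomial reconstruction from cell averages from finite volume methods [2]. The square-root relation between the stable degree and the number of samples is known in approximation theory [1, 15]. The lower bounds follow Le Cam's two-point method [21], and one of them uses Gauss–Poisson processes [13, 14].

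Section 2 describes the model and the class of data-generating processes. Section 3 presents the estimator and its guarantees, and Section 4 concludes. All proofs are in Appendix A.

## 2 Space-time Hawkes models - setting and assumptions

Events are observed in a window $\Omega=[0,S_1]\times[0,S_2]\times[0,T]$ of volume $V$, whose third coordinate is time. An event is a point $x=(u,j)$ of $E=\Omega\times\{1,\dots,D\}$. Integrals over $E$ include a sum over types, and $|x-y|$ is the sup-distance between locations.

Let $N=N^{(1)}$ be the counting measure of the events, and let $N^{(2)}$ count ordered pairs of distinct events. We write $\langle H,\nu\rangle$ for the integral of $H$ against a measure or a density $\nu$. The density of $\mathbb E N^{(k)}$ is denoted by $\rho_k$.

**The fitted model.** For $x=(u,j)$, $y=(u',i)$ and $\theta=(\mu,\alpha,\eta)$, put
$$\lambda_\theta(y)=\mu_i+\sum_{x\in N}\phi_\theta(x,y),\qquad \phi_\theta(x,y)=\alpha_{ij}\,g_{ij}(u'-u;\eta).$$
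The $g_{ij}$ are probability densities that vanish outside $B=[-W_1,W_1]\times[-W_2,W_2]\times(0,W_3]$. The continuous estimator $\widehat\theta_c$ minimizes over $\Theta$ the loss
$$\mathcal L(\theta)=\frac1V\Big(\int_E\lambda_\theta(y)^2\,dy-2\sum_{y\in N}\lambda_\theta(y)\Big).$$

We assume that, in suitable units, the $W_a$, the sides of $\Omega$ and the numbers $1/\Delta_a$ are positive integers. Set $W=\max_aW_a$, $r_0=2W+4$ and $\|\Delta\|=\max_a\Delta_a$.

**Assumption 1.** The set $\Theta\subset\mathbb R^p$ is a compact box with nonempty interior, on which $\alpha$ is nonnegative with spectral radius in $(0,1)$. The $g_{ij}(w;\eta)$ are smooth in $\eta$. There is a set $J\subset\{1,2,3\}$ such that each $\eta$-derivative $\varphi$ of each $g_{ij}$, including order zero, satisfies, uniformly on $\Theta$,
$$\sup|\varphi|\le C,\qquad \|\varphi(\cdot+te_a)-\varphi\|_1\le C|t|\ \ \text{for all }a,\qquad \|\varphi(\cdot+te_a)-\varphi\|_2\le C|t|\ \ \text{for }a\notin J.$$

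This assumption is in force throughout. The kernels may jump along the axes in $J$, and we define
$$\varepsilon_\Delta^2=\sum_{a\in J}\Delta_a+\sum_{a\notin J}\Delta_a^2 .$$
We call the axis $a$ *truncated* if some $g_{ij}$ has a positive lower bound on $B\cap U$, uniformly on $\Theta$. Here $U$ is a neighborhood of a point in the relative interior of the face $\{w_a=W_a\}$ of $B$.

The Gaussian, power-law and exponential kernels of [19] satisfy Assumption 1 and have truncated axes. The Kumaraswamy temporal kernel satisfies it with $3\notin J$ when its shape parameters exceed $3/2$.

**The data-generating process.** Let $h=(h_1,h_2,h_3)$ with each $1/h_a$ an integer. Cut $E$ along the hyperplanes $u_a\in h_a\mathbb Z$. Cut $E^2$ along $u_a\in h_a\mathbb Z$, $u'_a\in h_a\mathbb Z$ and $u'_a-u_a\in h_a\mathbb Z$. We call the resulting open sets *patches of mesh $h$*. They are boxes in $E$ and products of three triangles in $E^2$. The patches of mesh $(1,1,1)$ are called *pieces*, and every patch lies in a piece.

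For an integer $s\ge0$, a function $f$ is *$(s,M)$-regular* if it is $C^s$ on each piece and $\|D^jf\|\le M$ for $j\le s$. It is *$(\omega,M)$-regular* if $\|D^jf\|\le M^{j+1}j!$ on each piece for all $j$. Derivatives are measured as multilinear forms for the sup norm. A function on $E^2$ is *local* if it vanishes for $|x-y|>r_0$. Every function on $E$ counts as local.

**Definition 1.** The class $\mathcal P_s(M)$ consists of the laws of simple point processes on $E$ with the following properties.

(a) $\operatorname{Var}\langle H,N^{(k)}\rangle\le M\|H\|_2^2$ for $k=1,2$ and all bounded local $H$.

(b) The densities $\rho_1$ and $\rho_2$ exist and are $(s,M)$-regular.

(c) There is a point $\theta^*\in\Theta$, at distance at least $1/M$ from $\partial\Theta$, such that $\mathbb E\mathcal L(\theta)-\mathbb E\mathcal L(\theta^*)\ge|\theta-\theta^*|^2/M$ on $\Theta$.

Condition (c) is the population version of the uniqueness and Hessian conditions of [19]. The process need not follow the fitted model. The next result covers Hawkes processes, including those with inhomogeneous baselines and kernels.

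**Proposition 1.** *Let $N$ be a Hawkes process on $E$ with intensity $\mu^\circ(y)+\sum_{x\in N}\phi^\circ(x,y)$, where $\mu^\circ$ and $\phi^\circ$ are nonnegative and $(s,M_0)$-regular, with $s$ finite or $s=\omega$. Suppose that $\phi^\circ((u,j),(u',i))\le\bar\phi_{ij}(u'-u)$, where the $\bar\phi_{ij}$ are bounded, vanish outside a bounded subset of $\{w_3>0\}$, and the matrix $(\int\bar\phi_{ij})$ has spectral radius below one. Then the following hold, with constants independent of the window.*

*(i) Conditions (a) and (b) are satisfied.*

*(ii) Condition (c) is satisfied if $N$ follows the fitted model at an interior point $\theta^\circ$ with positive baselines, the sides of $\Omega$ are at least $4W$, and on $\Theta$*
$$|\mu-\mu^\circ|+\sum_{i,j}\|\alpha_{ij}g_{ij}-\alpha^\circ_{ij}g^\circ_{ij}\|_2\ge c|\theta-\theta^\circ|.$$

*(iii) For translation-invariant kernels, condition (c) persists, with a larger $M$, under changes of the kernels that are small enough in $L^1(\mathbb R^3)$.*

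The proof is in Appendix A.2. A smooth kernel cut to zero outside a box with integer corners is regular in our sense. In particular, the kernels simulated in [19] have $s=\omega$.

## 3 A high-order method for inference from grid counts

From now on, $c$, $C$ and $K$ denote positive constants. They may depend on the fitted family, on $s$ and $M$, and on other quantities held fixed in a statement. They never depend on the window or the grid.

### 3.1 The corrected loss - Key components

**Pair representation.** Put $\Lambda_\theta(x,y)=\int_E\phi_\theta(x,z)\phi_\theta(y,z)\,dz$, and write $\mu(x)$ for the baseline of the type of $x$. Expanding the square gives
$$\mathcal L(\theta)=|\mu|^2+\frac1V\sum_{k=1}^2\langle F_{k,\theta},N^{(k)}\rangle,\tag{1}$$
where
$$F_{1,\theta}(x)=2\int_E\phi_\theta(x,z)\mu(z)\,dz+\Lambda_\theta(x,x)-2\mu(x),\qquad F_{2,\theta}(x,y)=\Lambda_\theta(x,y)-\phi_\theta(x,y)-\phi_\theta(y,x).$$

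**Cell averages.** A cell of $E$ is a box $\prod_a[m_a\Delta_a,(m_a+1)\Delta_a)$, with integers $m_a$, together with a type. A cell of $E^2$ is a product of two such cells. The grid of [19] is shifted by half a step and has half cells along the boundary. The proof of Theorem 1 covers both conventions.

Let $\Pi$ be the operator that averages over cells. For a measure $\nu$, $\Pi\nu$ is the cellwise constant density with the same cell masses. Both $\Pi N^{(1)}$ and $\Pi N^{(2)}$ are functions of the counts.

**Polynomial reconstruction.** For a patch $\Sigma$, let $\Sigma'$ be the union of the cells contained in its closure.

**Lemma 1.** *There is an absolute constant $c_0\in(0,1]$ with the following property. If $n\ge1$ and $\Delta_a\le c_0h_a/n^2$ for all $a$, then*
$$\|q\|_{L^2(\Sigma)}\le2\|\Pi q\|_{L^2(\Sigma')}$$
*for every patch $\Sigma$ of mesh $h$ and every polynomial $q$ of total degree at most $n$.*

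Under this condition, define $Qf$ on each patch as the unique polynomial $q$ of degree at most $n$ that minimizes $\|\Pi q-\Pi f\|_{L^2(\Sigma')}$. The operator $Q$ is linear and reproduces these polynomials. Since least squares is an orthogonal projection, Lemma 1 gives
$$Q=Q\Pi,\qquad\|Qf\|_{L^2(\Sigma)}\le2\|f\|_{L^2(\Sigma)}.\tag{2}$$

We define the corrected loss $\widehat{\mathcal L}$ by replacing $N^{(k)}$ in (1) with
$$\Pi N^{(k)}+(I-\Pi)\,Q\,\Pi N^{(k)} .$$
This keeps the observed mass of every cell and takes only the shape inside the cell from the polynomial fit. Our estimator $\widehat\theta$ is any measurable minimizer of $\widehat{\mathcal L}$ over $\Theta$.

### 3.2 Precomputations

Let $Q^*$ be the adjoint of $Q$ in $L^2(E^k)$. By (2), its values are cellwise constant, and
$$\widehat{\mathcal L}(\theta)=|\mu|^2+\frac1V\sum_{k=1}^2\big\langle\Pi F_{k,\theta}+Q^*(I-\Pi)F_{k,\theta},\,N^{(k)}\big\rangle.\tag{3}$$
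So the loss is a weighted sum of counts and of nearby pair counts.

The weights are invariant under integer translations along each axis, except within a fixed distance of the two faces normal to that axis. Put $\overline L=(\Delta_1\Delta_2\Delta_3)^{-1}$, which is the size of the kernel grid up to a constant, and $\overline G=V\overline L$. There are then $O(D^2\overline L^2)$ classes of equal weights, the same order as the size of the tensor $\Psi$ in [19]. The totals of the counts over these classes are computed once, in $O(D^2\overline L\,\overline G)$ operations.

After that, the cost of an optimization step is bounded independently of the window and of the number of events. The weights are data-independent integrals, and they cost more than the point evaluations used in [19]. We treat them as exact.

### 3.3 On the discretization error - upper bounds

**Theorem 1.** *Let the law of $N$ belong to $\mathcal P_s(M)$. There is an event $A$ that does not depend on the grid, with $\mathbb P(A^c)\le C/V$, on which $\widehat\theta_c$ is unique and for which the following bounds hold.*

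*(i) Let $s$ be finite. Fix $n\ge\max(1,s-1)$, suppose $\|\Delta\|\le c_0/n^2$, and take $1/h_a=\lfloor c_0/(n^2\Delta_a)\rfloor$. Then*
$$\mathbb E\big[|\widehat\theta-\widehat\theta_c|^2\mathbf 1_A\big]^{1/2}\le C\Big(\|\Delta\|^{s+1}+\frac{\varepsilon_\Delta}{\sqrt V}\Big),\qquad \mathbb E\big[|\widehat\theta-\widehat\theta_c|\mathbf 1_A\big]\le C\|\Delta\|.$$

*(ii) Let $s=\omega$. Fix a mesh $h_1=h_2=h_3\le1/(2M)$, suppose $\|\Delta\|\le c_0h_1$, and take $n=\lfloor(c_0h_1/\|\Delta\|)^{1/2}\rfloor$. Then*
$$\mathbb E\big[|\widehat\theta-\widehat\theta_c|^2\mathbf 1_A\big]^{1/2}\le C\varepsilon_\Delta\Big(e^{-c/\sqrt{\|\Delta\|}}+\frac1{\sqrt V}\Big).$$

*In both cases, the total error $\mathbb E[|\widehat\theta-\theta^*|^2]^{1/2}$ is at most $C/\sqrt V$ plus the root mean square bound displayed.*

The proof is in Appendix A.4. Any number of events may share a cell. The second bound in (i) shows that the linear rate is retained on arbitrarily fine grids. The estimator in (i) does not use $M$, and a single degree $n$ serves all $s\le n+1$.

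The exponent $s+1$ arises because the bias is a product of two errors. The functions $F_{k,\theta}$ are cellwise constant up to an average error $\|\Delta\|$, and the densities $\rho_k$ are patchwise polynomial up to an error $\|\Delta\|^s$.

The table gives conditions under which each bound makes the discretization error $o(V^{-1/2})$, for equal stepsizes. In the first row we grant that the constant of [19] is uniform in $V$ and ignore its separation condition.

| Bound | Stepsize | Kernel grid size $\overline L$ |
|---|---|---|
| Proposition 2 of [19] | $\ll V^{-1/2}$ | $\gg V^{3/2}$ |
| Theorem 1(i) | $\ll V^{-1/(2s+2)}$ | $\gg V^{3/(2s+2)}$ |
| Theorem 1(ii) | $c(\log V)^{-2}$ | $C(\log V)^6$ |

### 3.4 On the discretization error - lower bounds

In this section, $\widetilde\theta$ is an arbitrary measurable function of all the cell counts.

**Theorem 2.** *Let $s$ be finite and suppose that every axis in $J$ is truncated. For each $M$ there are constants $M'$, $K$ and $c$ with the following property. Suppose that $\mathcal P_s(M)$ is nonempty, the sides of $\Omega$ are at least $K$, $\|\Delta\|\le1/K$, and $V\varepsilon_\Delta^2\ge K$. Then*
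$$\inf_{\widetilde\theta}\ \sup_{P\in\mathcal P_s(M')}P\Big(|\widetilde\theta-\widehat\theta_c|\ge c\Big(\|\Delta\|^{s+1}+\frac{\varepsilon_\Delta}{\sqrt V}\Big)\Big)\ge c.$$
*For $s=\omega$, the same statement holds with the term $\|\Delta\|^{s+1}$ removed.*

The proof is in Appendix A.5. The condition $V\varepsilon_\Delta^2\ge K$ excludes only grids for which the second term is already $O(1/V)$.

Theorem 1(i) is therefore minimax, and so is Theorem 1(ii) when $\|\Delta\|\le c(\log V)^{-2}$. The case $s=0$ shows that the linear rate is the correct one when no smoothness is available.

The unfavorable processes in Theorem 2 need not be Hawkes processes. The next result shows that the term $\|\Delta\|^{s+1}$ also arises from a common form of misspecification, in which the fitted kernel is cut off at a distance where the true kernel is still positive.

**Theorem 3.** *Let $D=1$ and let $s\ge1$ be finite. Suppose that axis 1 is truncated near a point $w_0$, and that $g$ is $C^2$ on $B\cap U$, with bounds uniform on $\Theta$. Let $P_0$ be the Hawkes law with constant baseline $\mu^\circ>0$ and a translation-invariant kernel $\phi^\circ\in C_c^s(\mathbb R^3)$ such that $\int\phi^\circ<1$ and $\phi^\circ(w_0)>0$. Assume that $P_0$ satisfies (c) with a fixed $M$ on all large windows.*

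*There are constants $M'$, $K$ and $c$ with the following property. Suppose that the sides of $\Omega$ are at least $K$, $\Delta_1=\|\Delta\|\le1/K$, and $V\|\Delta\|^{2s+1}\ge K$. Then there is a Hawkes law $P_1$, with the same baseline and a translation-invariant kernel, such that $P_0,P_1\in\mathcal P_s(M')$ and*
$$\inf_{\widetilde\theta}\ \max_{j=0,1}P_j\Big(|\widetilde\theta-\widehat\theta_c|\ge c\min\big\{\|\Delta\|^{s+1},V^{-1/2}\big\}\Big)\ge\frac14 .$$

The proof is in Appendix A.6. By Proposition 1(ii) and (iii), a slight mollification of an identifiable kernel of the fitted family provides such a $P_0$. The condition $V\|\Delta\|^{2s+1}\ge K$ says that the first term of the rate dominates the second.

Consider now equal stepsizes tending to zero and windows whose sides tend to infinity. By Theorems 1 and 3, the discretization error can be made $o_P(V^{-1/2})$, uniformly over the Hawkes laws in $\mathcal P_s(M')$, if and only if $V\|\Delta\|^{2s+2}\to0$.

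## 4 Conclusion and perspectives

The accuracy with which grid counts reproduce the continuous least-squares estimator is governed by the smoothness of the process that generated the data. We have identified the minimax rate and attained it with a loss that can be precomputed. For piecewise analytic processes, a kernel grid of polylogarithmic size is enough.

Our guarantees concern a corrected estimator and hold in mean square, whereas the bound of [19] is stated for a fixed data set. We have not optimized the constants or run numerical experiments. Two questions remain open: the exact rate among translation-invariant Hawkes processes when $\|\Delta\|^{s+1}\gg V^{-1/2}$, and the analytic case on grids coarser than $(\log V)^{-2}$.

## A Technical details

Except in Appendix A.3, $\nabla$ denotes the gradient in $\theta$.

### A.1 Preliminary lemmas

**Lemma 2.** *Let $F$ be a $\theta$-derivative of $F_{k,\theta}$ of any fixed order, and let $G=(I-\Pi)F$. Then $F$ and $G$ are bounded. For $k=2$ they vanish when $|x-y|>2W+2$. Moreover,*
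$$\|G\|_1\le CV\|\Delta\|,\qquad\|G\|_2^2\le CV\varepsilon_\Delta^2.$$

*Proof.* Boundedness and the support property follow from the definitions. By the $L^1$ condition in Assumption 1, the $\theta$-derivatives of $F_{1,\theta}$ and $\Lambda_\theta$ are Lipschitz in the locations. Their contribution to $G$ is therefore $O(\|\Delta\|)$ on a set of measure $O(V)$.

The remaining terms have the form $\varphi(u'-u)$. Every cell of $E$ has volume at least $\Delta_1\Delta_2\Delta_3/8$. By Jensen's inequality, for $m=1,2$,
$$\|(I-\Pi)\varphi\|_{L^m(E^2)}^m\le CV\sup_{|v_a|\le2\Delta_a}\|\varphi(\cdot+v)-\varphi\|_{L^m(\mathbb R^3)}^m .$$
Shift one coordinate at a time and apply Assumption 1. For $a\in J$ and $m=2$, use $\|\cdot\|_2^2\le\|\cdot\|_\infty\|\cdot\|_1$. ∎

**Lemma 3.** *Assume (a) and (b). Let $H_\theta$ be local and smooth in $\theta$, with bounded derivatives. Then*
$$\mathbb E\sup_\theta\langle H_\theta,N^{(k)}-\rho_k\rangle^2\le C\sup_{\theta,\,|\beta|\le p}\|\partial^\beta H_\theta\|_2^2,\qquad \mathbb E\sup_\theta|\langle H_\theta,N^{(k)}\rangle|\le C\sup_{\theta,\,|\beta|\le p}\|\partial^\beta H_\theta\|_1 .$$

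*Proof.* The fundamental theorem of calculus, applied in each coordinate, gives $\sup_\Theta|f|\le C\sum_{|\beta|\le p}\int_\Theta|\partial^\beta f|$. For the first bound, use Cauchy–Schwarz and (a). For the second, use $\rho_k\le M$. ∎

We say that a function $L$ has *growth $\gamma$ at $\theta_0$* if $L(\theta)-L(\theta_0)\ge\gamma|\theta-\theta_0|^2$ on $\Theta$ and $\theta_0$ is at distance at least $\gamma$ from $\partial\Theta$.

**Lemma 4.** *Let $L_0$ and $L$ be smooth, and let $L_0$ have growth $\gamma$ at $\theta_0$.*

*(i) Every minimizer $\theta_1$ of $L$ satisfies $|\theta_1-\theta_0|\le\gamma^{-1}\sup|\nabla(L-L_0)|$.*

*(ii) There is $\zeta_0>0$, depending only on $\gamma$ and on a bound for the third derivatives of $L_0$, with the following property. If $\sup|\nabla(L-L_0)|+\sup\|\nabla^2(L-L_0)\|\le\zeta_0$, then $L$ has growth $\gamma/5$ at $\theta_1$.*

*Proof.* Part (i) follows from $\gamma|\theta_1-\theta_0|^2\le(L-L_0)(\theta_0)-(L-L_0)(\theta_1)$.

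For (ii), note that $\nabla^2L_0(\theta_0)\succeq2\gamma I$. Choose $r\le\min(1,\gamma)$ such that $\nabla^2L_0\succeq\frac32\gamma I$ on the ball of radius $r$ around $\theta_0$, and set $\zeta_0=\gamma r/2$. Then $|\theta_1-\theta_0|\le r/2$ and $\nabla^2L\succeq\gamma I$ on the ball. This gives the growth inequality inside the ball. If $d=|\theta-\theta_0|>r$, then $|\theta-\theta_1|\le3d/2$ and
$$L(\theta)-L(\theta_1)\ge L(\theta)-L(\theta_0)\ge\gamma d^2-\zeta_0d\ge\tfrac\gamma2d^2\ge\tfrac{2\gamma}9|\theta-\theta_1|^2.\qquad∎$$

### A.2 Proof of Proposition 1

Write $\phi=\phi^\circ$. Kernels are composed by $(ff')(x,y)=\int f(x,z)f'(z,y)\,dz$, and $f^\top(x,y)=f(y,x)$. Fix $\varrho<1$ larger than the spectral radius of $(\int\bar\phi_{ij})$. Then $\phi^m\le C\varrho^m$, and $\phi^m$ vanishes for $|x-y|>Cm$. Hence
$$R=\sum_{m\ge1}\phi^m\quad\text{satisfies}\quad R(x,y)\le Ce^{-c|x-y|}.$$

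**Step 1: moment densities.** We use the cluster representation [6]; see [9] for related tree expansions. Immigrants form a Poisson process of intensity $\mu^\circ$. Each event $x$ independently has a Poisson process of children with intensity $\phi(x,\cdot)$.

For a finite index set $I$, let $\nu(x;y_I)$ be the factorial moment density of the strict descendants of $x$, with $\nu(x;\emptyset)=1$. Consider a Poisson process of ancestors with intensity $\varphi$, together with all their descendants. Group the points by ancestor and apply the multivariate Mecke formula [11]. The factorial moment density of this population is
$$\sum_{\pi}\prod_{I'\in\pi}\kappa_\varphi(y_{I'}),\qquad\kappa_\varphi(y_I)=\sum_{i\in I}\varphi(y_i)\,\nu(y_i;y_{I\setminus i})+\int\varphi(z)\,\nu(z;y_I)\,dz,\tag{4}$$
where $\pi$ runs over the partitions of $I$.

Taking $\varphi=\phi(x,\cdot)$ gives $\nu=\nu_0+\phi\nu$, where $\nu_0$ involves $\nu$ only for proper subsets of $I$. Truncation at a finite generation and monotone convergence show that $\nu$ is the minimal solution, $\nu=\nu_0+R\nu_0$. Induction on $|I|$ now gives
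$$\nu(x;y_I)\le C\exp\big(-c\max_i|y_i-x|\big).$$
Indeed, $\nu_0$ inherits such a bound because $\phi$ is bounded with bounded range, and composition with $R$ preserves it with a smaller $c$.

It follows that $\kappa=\kappa_{\mu^\circ}$ satisfies $\kappa(y_I)\le Ce^{-c\operatorname{diam}(y_I)}$. By (4), the factorial moment densities $\rho_1,\dots,\rho_4$ of $N$ are bounded. For $|I|\le2$ the recursion gives
$$\rho_1(y)=\mu^\circ(y)+\int\mu^\circ(z)R(z,y)\,dz,$$
$$\rho_2(x,y)=\rho_1(x)\rho_1(y)+\rho_1(x)R(x,y)+\rho_1(y)R(y,x)+\int\rho_1(z)R(z,x)R(z,y)\,dz.\tag{5}$$

**Step 2: condition (a).** For $k=1$, the variance is $\int H^2\rho_1+\iint H(x)H(y)\kappa(x,y)$, which is at most $C\|H\|_2^2$. For $k=2$, we may take $H$ symmetric, and the variance is
$$2\int H^2\rho_2+4\int H(x,y)H(x,z)\rho_3+\int H(x,y)H(x',y')\,(\rho_4-\rho_2\otimes\rho_2).$$
Put $\bar H(x)=\int|H(x,y)|\,dy$. By locality, $\|\bar H\|_2\le C\|H\|_2$, which bounds the second term. Every partition contributing to $\rho_4-\rho_2\otimes\rho_2$ has a block that meets both pairs. So the third term is at most $C\iint\bar H(x)\bar H(x')e^{-c|x-x'|}\le C\|H\|_2^2$.

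**Step 3: condition (b).** By the choice of $\varrho$, there are positive weights $v(x)$, depending only on the type, with $\int\phi(x,z)v(z)\,dz\le\varrho\,v(x)$. On functions that are $C^s$ on each piece of $E^2$, consider the complete norm
$$\|f\|_{(r)}=\sum_{j\le s}\frac{r^j}{j!}\sup_{x,y}\frac{\|D^jf(x,y)\|}{v(x)} .$$
The sum runs over all $j$ when $s=\omega$. We claim that, for small $r$,
$$\|\phi f\|_{(r)}\le(\varrho+Cr)\|f\|_{(r)}.\tag{6}$$

Let $(x,y)$, with locations $(u,u')$, range over one piece. Cut the $a$-th side of $\Omega$ at the points of $\mathbb Z\cup(u_a+\mathbb Z)\cup(u'_a+\mathbb Z)$. The order of these points is constant on the piece. This partitions $E$ into boxes $b$. Each endpoint of a side of $b$ is a constant, $u_a$ plus a constant, or $u'_a$ plus a constant.

Parametrize $b$ affinely by $z_b=z_b(x,y,t)$ with $t\in(0,1)^3$. Then
$$(\phi f)(x,y)=\sum_b\int_{(0,1)^3}k_b\,f(z_b,y)\,dt,\qquad k_b=|b|\,\phi(x,z_b)\ge0 .$$
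The pairs $(x,z_b)$ and $(z_b,y)$ stay in fixed pieces. For fixed $t$, both are affine functions of $(x,y)$ that are 1-Lipschitz for the sup norm, because each coordinate of $z_b$ is a convex combination of two endpoints. The volume $|b|$ is a product of three affine functions with bounded values and slopes. Only a bounded number of the $k_b$ are nonzero.

Apply Leibniz's rule. The terms with no derivative on $k_b$ contribute at most $\varrho\|f\|_{(r)}$, because $\sum_b\int k_b\,v(z_b)\,dt\le\varrho\,v(x)$. The other terms contribute at most
$$C\|f\|_{(r)}\sum_{1\le l\le s}\frac{r^l}{l!}\sup\|D^lk_b\|\le Cr\|f\|_{(r)} .$$
This proves (6). The same argument applies to $\phi^\top$, with other weights and hence an equivalent norm.

Choose $r$ so that both operators are contractions. Then the three series
$$R=\sum_{m\ge0}\phi^m\phi,\qquad\rho_1=\sum_{m\ge0}(\phi^\top)^m\mu^\circ,\qquad\sum_{m\ge1}(\phi^\top)^m\big[\rho_1(x)R(x,y)\big]$$
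converge in norm. Here functions on $E$ are viewed as independent of $y$, and products are controlled by Leibniz's rule. The last series is the integral in (5). This proves (b), and hence (i).

**Step 4: part (ii).** The compensation formula gives
$$\mathbb E\mathcal L(\theta)-\mathbb E\mathcal L(\theta^\circ)=V^{-1}\int_E\mathbb E\big(\lambda_\theta(y)-\lambda_{\theta^\circ}(y)\big)^2\,dy .$$
Take $y=(u,i)$ with $u-B\subset\Omega$. Such locations fill a fixed fraction of $\Omega$. Put $Y=(u-B)\times\{1,\dots,D\}$.

The number of clusters that hit $Y$ is Poisson with mean at most $\mathbb EN(Y)$, so $\mathbb P(N(Y)=0)\ge c$. Childless immigrants have intensity bounded below. By the Mecke formula, the configurations of $Y$ consisting of a single event therefore have density at least $c$. So the integrand is at least
$$c(\mu_i-\mu_i^\circ)^2+c\int_Y\big(\mu_i-\mu_i^\circ+\phi_\theta(x,y)-\phi_{\theta^\circ}(x,y)\big)^2\,dx .$$
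Summing over $i$ and using the hypothesis proves (ii).

**Step 5: part (iii).** For a second kernel $\phi'$ with resolvent $R'$, we have
$$R'-R=(I+R)(\phi'-\phi)(I+R').\tag{7}$$
Let $t$ be the $L^1(\mathbb R^3)$ distance between the kernels. For small $t$, the integrals of $|R'-R|$ in either variable are $O(t)$. By (5), $\rho_1$ changes uniformly by $O(t)$, and $\rho_2$ changes by $O(Vt)$ in $L^1(\{|x-y|\le r_0\})$. By (1), $\mathbb E\mathcal L$ changes by $O(t)$ in $C^2(\Theta)$. Lemma 4(ii) concludes the proof. ∎

### A.3 Proof of Lemma 1

Rescale axis $a$ by $1/h_a$. Up to translation, $\Sigma$ becomes one of finitely many convex polytopes, and the cells have sides at most $\sigma=c_0/n^2$. Normalize $\|q\|_{L^2(\Sigma)}=1$.

A univariate polynomial $\psi$ of degree at most $n$ satisfies $\|\psi'\|_{L^2(-1,1)}\le Cn^2\|\psi\|_{L^2(-1,1)}$, with an absolute constant [7]. A triangle is the union of the three parallelograms spanned by the half edges at its vertices. So $\Sigma$ is a finite union of fixed parallelepipeds. Applying the univariate inequality along their edges gives $\|\nabla q\|_{L^2(\Sigma)}\le Cn^2$. Poincaré's inequality on each cell then yields
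$$\|q-\Pi q\|_{L^2(\Sigma')}\le C\sigma n^2=Cc_0 .$$

Let $z$ be the centroid of $\Sigma$, and put $\Sigma_t=z+t(\Sigma-z)$. For $t\in[1/2,1]$,
$$\frac d{dt}\int_{\Sigma_t}q^2=\frac1t\int_{\Sigma_t}\operatorname{div}\big((x-z)q^2\big)\le Cn^2 .$$
Since $\Sigma_{1-C\sigma}\subset\Sigma'$, we obtain $\|q\|^2_{L^2(\Sigma')}\ge1-Cc_0$. Hence $\|\Pi q\|_{L^2(\Sigma')}\ge\sqrt{1-Cc_0}-Cc_0$, which is at least $1/2$ for small $c_0$. ∎

### A.4 Proof of Theorem 1

Put
$$\zeta=\sup|\nabla(\mathcal L-\mathbb E\mathcal L)|+\sup\|\nabla^2(\mathcal L-\mathbb E\mathcal L)\|.$$
Lemmas 2 and 3 give $\mathbb E\zeta^2\le C/V$. The derivatives of $\mathbb E\mathcal L$ are bounded, by (1) and (b). Let $A=\{\zeta\le\zeta_0\}$, with $\zeta_0$ from Lemma 4 for $L_0=\mathbb E\mathcal L$. Then $\mathbb P(A^c)\le C/V$, and on $A$ the loss $\mathcal L$ has growth $1/(5M)$ at $\widehat\theta_c$.

Set $X=\sup|\nabla(\widehat{\mathcal L}-\mathcal L)|$. Lemma 4(i) gives
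$$|\widehat\theta-\widehat\theta_c|\mathbf 1_A\le5MX,\qquad|\widehat\theta-\theta^*|\le M(\zeta+X).\tag{8}$$
It remains to bound $X$. With $G_{k,\theta}=(I-\Pi)\nabla F_{k,\theta}$, formulas (1) and (3) give
$$\nabla(\widehat{\mathcal L}-\mathcal L)=\frac1V\sum_k\langle(Q^*-I)G_{k,\theta},N^{(k)}-\rho_k\rangle+\frac1V\sum_k\langle G_{k,\theta},Q\rho_k-\rho_k\rangle.\tag{9}$$

**The random term.** Patches have diameter at most one, so $(Q^*-I)G_{k,\theta}$ is local. By (2), $Q^*-I$ has norm at most 3 on $L^2$, whatever the degree. It commutes with differentiation in $\theta$. By Lemmas 2 and 3, the supremum of the first sum in (9) has root mean square at most $C\varepsilon_\Delta/\sqrt V$.

**The bias in case (i).** Equivalence of norms for polynomials of degree at most $n$ on the rescaled patch, together with (2), gives
$$\|Qf\|_{L^\infty(\Sigma)}\le C\|f\|_{L^\infty(\Sigma)}.\tag{10}$$
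Each patch is convex, lies in a piece, and has diameter at most $C\|\Delta\|$. Let $q$ be a Taylor polynomial of $\rho_k$ of degree $s-1$ on the patch, with $q=0$ if $s=0$. Then
$$|Q\rho_k-\rho_k|=|(Q-I)(\rho_k-q)|\le C\|\Delta\|^s .$$
By the $L^1$ bound of Lemma 2, the second sum in (9) is at most $C\|\Delta\|^{s+1}$.

By (10) and duality, $Q^*$ is also bounded on $L^1$. The second bound of Lemma 3, applied to $(Q^*-I)G_{k,\theta}$, gives $\mathbb EX\le C\|\Delta\|$.

**The bias in case (ii).** The Taylor polynomial of degree $n$ approximates $\rho_k$ on a patch within $M(Mh_1)^{n+1}\le M2^{-n}$. The patches that meet the support of $G_{k,\theta}$ have total measure $O(V)$. By (2) and Cauchy–Schwarz, the second sum in (9) is at most
$$CV^{-1}\cdot\varepsilon_\Delta\sqrt V\cdot2^{-n}\sqrt V\le C\varepsilon_\Delta\,e^{-c/\sqrt{\|\Delta\|}}.$$

Substituting these bounds in (8) proves all the assertions. ∎

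### A.5 Proof of Theorem 2

The target $\widehat\theta_c$ is random, and its fluctuations can be much larger than the error we want to bound from below. We therefore compare gradients. For a law $P$ with moment densities $\rho_k$, put
$$\beta_P(\theta)=\frac1V\sum_k\langle G_{k,\theta},\rho_k\rangle .$$

**Lemma 5.** *Given $M$ and $r_1>0$, there are constants $K_0$ and $c$ with the following property. Let $P_0,P_1\in\mathcal P_0(M)$, and suppose that their laws of the counts are within $1/8$ in total variation. Suppose that $|\beta_{P_1}(\theta)-\beta_{P_0}(\theta)|\ge d$ for all $\theta\in\Theta$ within distance $r_1$ of $\theta^*(P_0)$. If $V\ge K_0$ and $d\ge K_0\varepsilon_\Delta/\sqrt V$, then every $\widetilde\theta$ satisfies*
$$\max_jP_j\big(|\widetilde\theta-\widehat\theta_c|\ge cd\big)\ge1/4.$$

*Proof.* After projection, we may assume that $\widetilde\theta\in\Theta$. Note also that $d\le C$. Let $\mathcal L^\Pi$ be (1) with $\Pi N^{(k)}$ in place of $N^{(k)}$. It is a function of the counts. By Lemmas 2 and 3,
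$$\xi_j=\sup|\nabla\mathcal L-\nabla\mathcal L^\Pi-\beta_{P_j}|\quad\text{satisfies}\quad\mathbb E_j\xi_j^2\le C\varepsilon_\Delta^2/V.$$

Let $\mathcal E_j$ be the event $|\nabla\mathcal L^\Pi(\widetilde\theta)+\beta_{P_j}(\widetilde\theta)|<d/2$. In $\mathcal E_0$ we also require that $|\widetilde\theta-\theta^*(P_0)|\le r_1$. These two events are disjoint and depend only on the counts.

Define $A$ and $\zeta$ under $P_j$ as in Appendix A.4. For large $K_0$, with $P_j$-probability at least $7/8$, the event $A$ occurs, $\xi_j\le d/4$, and $|\widehat\theta_c-\theta^*(P_j)|\le M\zeta\le r_1/2$. On $A$, we have $\nabla\mathcal L(\widehat\theta_c)=0$ and $\sup\|\nabla^2\mathcal L\|\le C$. So if, in addition, $|\widetilde\theta-\widehat\theta_c|<cd$ with $c$ small, then $\mathcal E_j$ occurs.

If the conclusion failed, we would have $P_j(\mathcal E_j)\ge5/8$ for both $j$. Then $P_0(\mathcal E_0)+P_0(\mathcal E_1)\ge9/8$, which is impossible. ∎

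**Step 1: the pair function is nondegenerate.** Let $\Omega_0$ be the set of points at distance at least $r_0$ from the complement of $\Omega$. For large $K$, its volume is at least $V/2$. If either location is in $\Omega_0$, then $F_{2,\theta}(x,y)=f_\theta(u'-u)$. Here $f_\theta$ is a matrix of functions indexed by the two types. It does not depend on the window, and it vanishes for $|w|>2W$.

We have $\int f_\theta=\alpha^\top\alpha-\alpha-\alpha^\top$. The derivative of this matrix along $\alpha\mapsto(1+t)\alpha$ is $2\alpha^\top\alpha-\alpha-\alpha^\top$. At a unit Perron vector of $\alpha$ with eigenvalue $r\in(0,1)$, the associated quadratic form equals $2r^2-2r\ne0$. Thus $\nabla f_\theta\ne0$.

Since $\nabla f_\theta$ has compact support, its distributional derivative along each axis is nonzero. By continuity and compactness of $\Theta$, we obtain a radius $r_1>0$ and finitely many smooth test functions supported in $\{|w|\le2W+1\}$ with the following property. For each $\theta_0\in\Theta$ and each axis $a$, one test function $\chi$ and one pair of types satisfy
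$$\Big|\int\nabla f_\theta\;\partial_a\chi\Big|\ge c\qquad\text{whenever }|\theta-\theta_0|\le r_1.\tag{11}$$

Testing against $\chi$ gives $\|\nabla f_\theta(\cdot+te_a)-\nabla f_\theta\|_2^2\ge ct^2$ for small $t>0$. For $a\in J$, the bound improves to $ct$. Indeed, near the truncation point, an entry of $\partial_{\alpha_{ij}}f_\theta$ is a Lipschitz function minus $g_{ij}$, so its increment is bounded below on a slab of thickness $t$.

Take $t=\Delta_a/2$, and let $y$ lie in the lower half, along axis $a$, of a cell of $\Omega_0$. The points $y$ and $y+te_a$ share a cell, so the increments of $\nabla F_{2,\theta}(x,\cdot)$ and $G_{2,\theta}(x,\cdot)$ between them coincide. Integrating over $x$ and these $y$ gives
$$\tfrac12|\Omega_0|\,\|\nabla f_\theta(\cdot+te_a)-\nabla f_\theta\|_2^2\le2\|G_{2,\theta}\|_2^2 .$$
Summing over the axes, we obtain
$$\|G_{2,\theta}\|_2^2\ge cV\varepsilon_\Delta^2.\tag{12}$$

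**Step 2: processes with the same counts.** Fix a process $N^\circ$ whose law is in $\mathcal P_s(M)$, with densities $\rho_k^\circ$. Let $\delta>0$ be small, and let $\psi$ be a local function on $E^2$ with $|\psi|\le\delta$ and $\Pi\psi=0$. Put
$$\pi(x,y)=\delta\mathbf 1\{|x-y|\le r_0\}+\psi(x,y),\qquad m=4D(2r_0)^3\delta .$$
Let $N'$ be the union of two Poisson components, independent of each other and of $N^\circ$:

- ordered pairs of events, with intensity $\pi$ on $E^2$;
- single events, with intensity $m-\int(\pi+\pi^\top)(x,y)\,dy$, which is nonnegative.

Let $P_\psi$ be the law of $N^\circ+N'$. The cell masses of both intensities do not depend on $\psi$. Hence all the $P_\psi$ have the same law of the counts. Their moment densities are
$$\rho_1=\rho_1^\circ+m,\qquad\rho_2=\rho_2^\circ+m\rho_1^\circ(x)+m\rho_1^\circ(y)+m^2+\pi+\pi^\top .$$
Writing $P_0$ for the case $\psi=0$, we find
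$$\beta_{P_\psi}(\theta)-\beta_{P_0}(\theta)=\frac2V\langle G_{2,\theta},\psi\rangle=\frac2V\langle\nabla F_{2,\theta},\psi\rangle.\tag{13}$$

We now check Definition 1. The factorial moments of $N'$ have the partition form (4), with $\kappa$ equal to $m$ at order one, $\pi+\pi^\top$ at order two, and zero beyond. So Step 2 of Appendix A.2 gives (a) for $N'$.

For the superposition, it remains to treat the cross term $\langle H,N^\circ\otimes N'\rangle$. Given $N'$, its variance is at most $M\int\langle H(x,\cdot),N'\rangle^2\,dx$, whose expectation is at most $C\|H\|_2^2$. Its conditional mean is $\langle\int H(x,\cdot)\rho_1^\circ(x)\,dx,N'\rangle$, whose variance is also at most $C\|H\|_2^2$. This proves (a).

The expected loss differs from that of $N^\circ$ by $O(\delta)$ in $C^2(\Theta)$. We fix $\delta$ small enough for Lemma 4(ii) to give (c). Consequently there is $M'$ such that all the $P_\psi$ belong to $\mathcal P_0(M')$. Those with $\psi=0$, or with $\psi$ being $(s,\delta)$-regular, belong to $\mathcal P_s(M')$. Put $\theta_0=\theta^*(P_0)$.

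**Step 3: the term $\|\Delta\|^{s+1}$.** Choose $a$ with $\Delta_a=\|\Delta\|$, and take $\chi$ and the pair of types from (11). For this pair, set
$$\psi(x,y)=c_1\Delta_a^{s+1}\,\mathbf 1_{\Omega_0}(u)\,\frac{\partial}{\partial u'_a}\Big[\Big(1-\cos\frac{2\pi u'_a}{\Delta_a}\Big)\chi(u'-u)\Big],$$
and set $\psi=0$ for the other pairs. For small $c_1$, the function $\psi$ is $(s,\delta)$-regular. The bracket vanishes when $u_a'\in\Delta_a\mathbb Z$, so $\Pi\psi=0$.

The $a$-th side of $\Omega_0$ contains a whole number of periods. Therefore
$$\int_{\Omega_0}\psi(u,u+w)\,du=c_1\Delta_a^{s+1}|\Omega_0|\,\partial_a\chi(w).$$
By (11) and (13), the separation in Lemma 5 holds with $d=c\|\Delta\|^{s+1}$. This proves the theorem when $\|\Delta\|^{s+1}\ge C_1\varepsilon_\Delta/\sqrt V$, for a suitable constant $C_1$.

**Step 4: the term $\varepsilon_\Delta/\sqrt V$.** Let $G$ be a coordinate of $G_{2,\theta_0}$ of largest $L^2$ norm, and put $\psi=K_1G/\|G\|_2$. Then $\Pi\psi=0$. Lemma 2 gives $\|G_{2,\theta}-G_{2,\theta_0}\|_2\le C|\theta-\theta_0|\,\varepsilon_\Delta\sqrt V$. By (12) and (13), the separation in Lemma 5 holds with $d=cK_1\varepsilon_\Delta/\sqrt V$, on a ball whose radius does not depend on $K_1$.

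Fix $K_1$ large enough for Lemma 5 to apply. For large $K$, the condition $V\varepsilon_\Delta^2\ge K$ and (12) ensure that $|\psi|\le\delta$. Hence the event
$$\mathcal E=\big\{|\widetilde\theta-\widehat\theta_c|\ge c\,\varepsilon_\Delta/\sqrt V\big\}$$
has probability at least $1/4$ under $P_0$ or under $P_\psi$.

This $\psi$ need not be regular, so we transfer the bound to $P_0$. For Poisson processes with intensities $\ell_1$ and $\ell_0$, the second moment of the likelihood ratio under $\ell_0$ is $\exp\int(\ell_1-\ell_0)^2/\ell_0$; see [12] for the likelihood formula. When $\psi=0$, the pair intensity is $\delta$ on $\{|x-y|\le r_0\}$ and the single-event intensity is at least $m/2$. The changes in both intensities have $L^2$ norm at most $CK_1$. Cauchy–Schwarz gives
$$P_\psi(\mathcal E)^2\le e^{CK_1^2/\delta}P_0(\mathcal E).$$
In either case $P_0(\mathcal E)\ge c$. This covers the range left by Step 3, and also the case $s=\omega$. ∎

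### A.6 Proof of Theorem 3

Write $\Delta$ for $\Delta_1$. Fix a smooth $\chi\ge0$ with $\chi(w_0)>0$. Take its support in a small ball around $w_0$ that lies in $U\cap\{w_3>0\}$, meets no other face of $B$, and has a neighborhood on which $\phi^\circ\ge c$. Put
$$\psi(w)=\chi(w)\sin\frac{2\pi w_1}{\Delta},\qquad\tau=c_1\min\Big\{\Delta^s,\frac1{\Delta\sqrt V}\Big\},$$
where $c_1\le1$ is chosen below. Note that $\tau\le\Delta$.

Let $P_1$ be the Hawkes law with kernel $\phi^\circ+\tau\psi$. For small $\Delta$, this kernel is nonnegative, uniformly subcritical, bounded in $C^s$, and close to $\phi^\circ$ in $L^1$. By Proposition 1, both laws lie in some $\mathcal P_s(M')$. We verify the hypotheses of Lemma 5.

**Step 1: the counts are nearly indistinguishable.** We move each event inside its cell so as to erase the oscillation. Let $N$ have law $P_1$ and intensity $\lambda$. Let $\Pi_1$ average over grid intervals in the first coordinate, and define
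$$\lambda^\flat(u)=\mu^\circ+\sum_{v\in N}\Big(\phi^\circ(u-v)+\tau\,\Pi_1[\psi(\cdot-v)](u)\Big).$$
For small $\Delta$, both $\lambda$ and $\lambda^\flat$ are at least $\mu^\circ$. For fixed $(u_2,u_3)$, they have the same integral over each grid interval. Define $\mathcal Tu=(u'_1,u_2,u_3)$ by
$$\int_0^{u'_1}\lambda^\flat(t,u_2,u_3)\,dt=\int_0^{u_1}\lambda(t,u_2,u_3)\,dt .$$

At each time, $\mathcal T$ is a bijection of space that is determined by the strict past and preserves every cell. So $N'=\{\mathcal Tv:v\in N\}$ has the same counts as $N$. It also generates the same filtration, because $N$ can be recovered from it one event at a time. For predictable $H\ge0$, a change of variables gives
$$\mathbb E\sum_{v\in N}H(\mathcal Tv)=\mathbb E\int H(\mathcal Tu)\lambda(u)\,du=\mathbb E\int H\lambda^\flat .$$
Thus $N'$ has intensity $\lambda^\flat$.

The difference $|\lambda-\lambda^\flat|$ is at most $C\tau$ times the number of nearby events. Since $\lambda^\flat\ge\mu^\circ$, the displacement $|\mathcal Tv-v|$ is at most $C\tau\Delta$ times the number of events within a fixed distance of $v$.

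Let $\lambda'(u)=\mu^\circ+\sum_{v\in N'}\phi^\circ(u-v)$ be the intensity that $P_0$ assigns to the path $N'$. The kernel $\phi^\circ$ is Lipschitz. Moreover $|\Pi_1[\psi(\cdot-v)]|\le C\Delta$, because the sine has mean zero on every grid interval. Hence
$$|\lambda^\flat(u)-\lambda'(u)|\le C\tau\Delta\,Z(u)^2,$$
where $Z(u)$ counts the events of $N$ within a larger fixed distance of $u$. By Step 1 of Appendix A.2, $\mathbb EZ(u)^4\le C$.

The likelihood formula for point processes [4, 8] now gives
$$\mathrm{KL}\big(\mathrm{Law}(N')\,\|\,P_0\big)=\mathbb E\int\Big(\lambda^\flat\log\frac{\lambda^\flat}{\lambda'}-\lambda^\flat+\lambda'\Big)\le\mathbb E\int\frac{(\lambda^\flat-\lambda')^2}{\mu^\circ}\le CV\tau^2\Delta^2\le Cc_1^2 .$$
For small $c_1$, Pinsker's inequality shows that the two laws of the counts are within $1/8$ in total variation.

**Step 2: the change in the moment densities.** Let $R,\rho_k$ refer to $P_0$ and $R',\rho'_k$ to $P_1$. View $\psi$ as the kernel $\psi(y-x)$. The identities
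$$R=\phi^\circ+\phi^\circ R=\phi^\circ+R\phi^\circ,\qquad\rho_1=\mu^\circ+(\phi^\circ)^\top\rho_1$$
show that $R$ and $\rho_1$ are Lipschitz. By integration by parts, the integral of $\psi$ over $\Omega$, in either variable, against a bounded Lipschitz function is $O(\Delta)$.

By (7), $R'-R=O(\tau)$ uniformly. Using (7) again, with $\tau\le\Delta$, we get the uniform bounds
$$R'-R-\tau\psi=\tau R\psi(I+R')+\tau\psi R+\tau\psi(R'-R)=O(\tau\Delta),$$
$$\rho'_1-\rho_1=\tau(I+R')^\top\psi^\top\rho_1=O(\tau\Delta).$$
Insert these in (5). Its integral term changes by $O(\tau\Delta)$, because there $\psi$ is integrated against $\rho_1(\cdot)R(\cdot,y)$ or $\rho_1(\cdot)R(\cdot,x)$. With $\Xi(x,y)=\rho_1(x)\psi(y-x)$, we obtain
$$\rho'_2-\rho_2=\tau(\Xi+\Xi^\top)+O(\tau\Delta).$$

Put $F=\partial_\alpha F_{2,\theta}$. By the $L^1$ bound of Lemma 2, the $\alpha$-coordinate of $\beta_{P_1}-\beta_{P_0}$ equals
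$$\frac{2\tau}V\big(\langle F,\Xi\rangle-\langle F,\Pi\Xi\rangle\big)+O(\tau\Delta^2).\tag{14}$$

**Step 3: the truncation detects the oscillation.** The mixed derivative of $\rho_1(u)\chi(u'-u)$ in $(u_1,u'_1)$ is bounded. On a cell, with the other coordinates fixed, this function is therefore a function of $u_1$ plus a function of $u'_1$, up to $O(\Delta^2)$. The sine has mean zero in each of these two variables. Hence $\Pi\Xi=O(\Delta^2)$ and $\langle F,\Pi\Xi\rangle=O(V\Delta^2)$.

Let $\Omega_0$ be as in Appendix A.5. For $u\in\Omega_0$ and $w=u'-u$, we have
$$F=2\alpha\,(g*\check g)(w)-g(w)-\check g(w),\qquad\check g(w)=g(-w).$$
The last term vanishes on the support of $\chi$. By Assumption 1, $\partial_1g$ is a finite measure, and so is $\partial_1^2(g*\check g)$. Two integrations by parts give $\int(g*\check g)\psi=O(\Delta^2)$. For the middle term, the same integrations produce a boundary term, since $W_1/\Delta$ is an integer:
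$$-\int g\psi=\frac{\Delta}{2\pi}\int_{\{w_1=W_1\}}g\chi+O(\Delta^2)\ge c\Delta .$$
This holds uniformly on $\Theta$ for small $\Delta$.

For $u\notin\Omega_0$, one integration by parts gives $|\int F(u,u')\psi(u'-u)\,du'|\le C\Delta$. Since $\mu^\circ\le\rho_1\le C$, it follows that
$$\langle F,\Xi\rangle\ge c\Delta|\Omega_0|-C\Delta|\Omega\setminus\Omega_0|\ge cV\Delta$$
when the sides of $\Omega$ are large.

By (14), $|\beta_{P_1}-\beta_{P_0}|\ge d$ on all of $\Theta$, where $d=c\tau\Delta=cc_1\min\{\Delta^{s+1},V^{-1/2}\}$. The hypotheses of the theorem give
$$\min\{\Delta^{s+1},V^{-1/2}\}\ge\sqrt{K\Delta/V},\qquad\varepsilon_\Delta^2\le3\Delta .$$
So Lemma 5 applies for large $K$, which proves the theorem. ∎
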